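# The Exact Value of a Pass in Streaming Gaussian Process Active Set Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of a maximally informative active set of $k$ points for Gaussian process regression from a data stream. The known constant-factor guarantees for arbitrary kernels use only submodularity, which cannot give more than $1/2$ in one pass or $1-1/e$ in any constant number of passes. We determine the optimal approximation ratio $\alpha_p$ for every number of passes $p$. A deterministic algorithm, StreamPrice, achieves $\alpha_p-\varepsilon$ for every kernel, noise level and arrival order while storing $O(k\log k)$ points. Achieving $\alpha_p+\varepsilon$ requires $2^{\Omega(k)}$ bits. The thresholds are the values of a scalar variational problem and satisfy $0.61\le\alpha_1<0.623<1-1/e<0.64\le\alpha_2$. Two passes therefore beat the classical offline greedy guarantee, and one pass cannot.

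## 1. Introduction

A Gaussian process (GP) fitted to a massive data set is usually conditioned on a small active set. When the data do not fit in memory, this set must be chosen while they stream past. Gomes & Krause (2010) formulated the task as submodular maximization over a stream, and obtained about half of the optimal value by repeated passes. Active set selection by information gain has since become a standard application of streaming submodular maximization.

For general submodular functions the limits are known. One pass gives $1/2$, and a constant number of passes cannot give more than $1-1/e$. The hard instances, however, are not Gaussian processes. They leave the motivating question open: how much of the available information can a learner with bounded memory collect, and what does it gain by reading the data again?

We answer this question for every number of passes. One variational problem governs both the algorithm and the lower bound. Its scalar solutions describe streams that hide the best points inside nested random subspaces. Its matrix version yields a potential function for each pass. These potentials have diminishing returns in the semidefinite order, and an exact identity carries each into the next. This lets a threshold rule match the hard streams, even though the matrices it encounters need not commute.

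## 2. Problem statement

Let $\mathcal V$ be a finite data set, $\mathcal K$ a positive semidefinite kernel, and $\sigma^2>0$ the noise variance. We identify the points with vectors $v\in\mathbb R^d$ whose Gram matrix is $\mathcal K/\sigma^2$, padding so that $d\ge k$. Up to a factor of two, the information gain of $\mathcal A\subseteq\mathcal V$ is
$$F(\mathcal A)=\log\det(I+\sigma^{-2}\mathcal K_{\mathcal A\mathcal A})=\log\det\Big(I+\sum_{v\in\mathcal A}vv^\top\Big).$$
This is the criterion $F_H$ of Gomes & Krause (2010) with noisy observations. It is monotone and submodular. Let $\mathrm{OPT}=\max_{|\mathcal A|\le k}F(\mathcal A)$, which we assume is positive.

A $p$-pass algorithm reads $\mathcal V$ in an adversarial order $p$ times, and then names at most $k$ points. We charge for the memory kept between arrivals. Computation is free in both our upper and our lower bound.

For $\theta>0$ put $h(\theta)=\theta-1-\log\theta\ge0$. Concavity of the logarithm gives
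$$\log(1+y)\le\theta y+h(\theta)\qquad(y\ge0).\tag{2.1}$$
A *design* is a vector $x\in[0,1]^{\mathcal V}$ with $\sum_vx_v\le k$. We write $F_\theta(x)=\log\det(I+\theta\sum_vx_vvv^\top)$, which is concave in $x$.

## 3. Examples of hard streams

Two informal examples motivate the thresholds.

**Hiding a basis.** Scatter $k$ orthogonal vectors of squared norm $\lambda$ in $\mathbb R^k$ among many random vectors of the same norm. The optimum is $k\log(1+\lambda)$. An algorithm with little memory finds only random vectors, and $k$ of these are worth about $k\min_\theta[\log(1+\theta\lambda)+h(\theta)]$ (Verdú & Shamai, 1999). This suggests the constant
$$\alpha_\infty=\inf_{\lambda>0,\ 0<\theta\le1}\frac{\log(1+\theta\lambda)+h(\theta)}{\log(1+\lambda)}\approx0.786.$$

**Hiding in time.** Now give each direction an exponentially distributed time $t$. The optimal set measures the direction at that time with strength $u(t)$, but the stream discloses this only afterwards. The vectors that an algorithm can find are spread over all undisclosed directions. From them, a direction with time $t$ collects strength $\int_0^tu$ in place of $u(t)$. Against $p$ passes we give each direction $p$ times, on successively finer scales, and pass $j$ discloses the $j$th.

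Formally, let $t_1,\dots,t_p$ be independent exponential variables of mean one. For a bounded Borel function $u$ on $[0,\infty)^p$ and a probability vector $\beta$, define
$$(R_ju)(t)=\int_0^{t_j}\mathbb E[u\mid t_1,\dots,t_{j-1},\,t_j=s]\,ds,\qquad R_\beta=\sum_j\beta_jR_j.$$
The conditional expectation integrates out $t_{j+1},\dots,t_p$. Note that $\mathbb E R_ju=\mathbb Eu$. The *$p$-pass threshold* is
$$\alpha_p=\inf_{0<\theta\le1}\ \sup_\beta\ \inf_{u\ge0,\ \mathbb Eu>0}\ \frac{\mathbb E\log(1+\theta R_\beta u)+h(\theta)}{\mathbb E\log(1+u)}.\tag{3.1}$$
Here $\beta_j$ is the share of the budget spent in pass $j$. Proposition 7 shows that $0.61\le\alpha_p<0.8$.

## 4. StreamPrice for active set selection from data streams

Fix $0<\alpha<\alpha_p$ and $\theta\in(0,1]$. By (3.1) we can choose $\beta$ such that
$$\mathbb E\log(1+\theta R_\beta u)+h(\theta)\ge\alpha\,\mathbb E\log(1+u)\quad\text{for all bounded }u\ge0.\tag{4.1}$$

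**Potentials.** *Level* $j\in\{0,\dots,p\}$ describes the situation after $j$ passes. At this level we use bounded Borel functions of $(t_{j+1},\dots,t_p)$ whose values are symmetric $d\times d$ matrices. They are defined at every point. Put $R=\sum_{l>j}\beta_lR_l$. Its adjoint with respect to $\mathbb E$ is $R^*=\sum_{l>j}\beta_lR_l^*$, where
$$(R_l^*y)(t)=\mathbb E\,y(t_{j+1},\dots,t_{l-1},\,t_l+T_l,\,T_{l+1},\dots,T_p)$$
and the $T_i$ are fresh exponential variables.

A *state* is a pair $z=(X,M)$ of positive definite matrices. The matrix $X$ records the points selected so far, and $M$ accumulates the prices of earlier passes. We write $z\le z'$ if $X\preceq X'$ and $M\succeq M'$. For $u\succeq0$ define
$$J_z(u)=\mathbb E\big[\log\det(X+Ru)-\alpha\log\det(I+u)+\operatorname{tr}(Mu)\big],$$
$$\Gamma_z(u)=\alpha\big(M+R^*[(X+Ru)^{-1}]\big)^{-1}-I.$$
Fixed points of $\Gamma_z$ are stationary points of $J_z$. Call $u$ a *subsolution* if $0\preceq u\preceq\Gamma_z(u)$ everywhere. Call $z$ *feasible* if it has a subsolution, and *interior* if it lies in the interior of the feasible set.

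**Proposition 1.** *At each level $j$, every feasible $z$ has a greatest subsolution $u_z$, and it is a fixed point of $\Gamma_z$. Put $W_j(z)=J_z(u_z)$ and $P_j(z)=\mathbb E(X+Ru_z)^{-1}$. Then:*

*(a) The feasible set is upward closed, $u_z$ increases with $z$, and $P_j$ decreases with $z$. In the coordinates $(X,M^{-1})$, the feasible set is convex and $u_z$ is concave.*

*(b) On interior states, $W_j$ is continuously differentiable, with $\nabla_XW_j=P_j$ and $\nabla_MW_j=\mathbb Eu_z$.*

*(c) For $j<p$, the state $z^+=(X,\,M+\beta_{j+1}P_j(z))$ is feasible at level $j+1$. If $z$ is interior, then so is $z^+$, and $W_j(z)=W_{j+1}(z^+)$.*

*(d) $(1-\alpha)X^{-1}\preceq P_j(z)\preceq X^{-1}$.*

All proofs are in Appendix I. At level $p$ we have $R=0$. There a state is feasible exactly when $M\preceq\alpha I$, and
$$W_p(X,M)=\log\det X-\operatorname{tr}g(M),\qquad g(m)=\alpha h(m/\alpha).\tag{4.2}$$
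The next result supplies a starting state.

**Proposition 2.** *For each $\mu\in(0,\alpha)$ there is a $\zeta_1\ge1/\theta$, independent of $d$, with the following property. For all $\zeta>\zeta_1$, the state $(\zeta I,\mu I)$ is interior at level $0$, and $W_0(\zeta I,\mu I)\ge d(\log\zeta_1-h(\theta))$.*

**The algorithm.** Let $1/\varepsilon\ge10p$ be an integer and set $\alpha=\alpha_p-\varepsilon$. Suppose first that we know $B\in[\mathrm{OPT},2\,\mathrm{OPT})$ and that $B\le k/\varepsilon^3$. Put
$$\mu=\varepsilon e^{-B},\qquad\eta=\varepsilon B/k,\qquad N=15/\varepsilon^4,$$
$$\Theta=\{\theta\in(0,1]:kh(\theta)\in\{0,\varepsilon B,2\varepsilon B,\dots,B\}\}.$$
StreamPrice runs Algorithm 1 in parallel for all $\theta\in\Theta$ and all $\tau_1,\dots,\tau_p\in\{\eta,2\eta,\dots,B/k\}$. It returns the best set of at most $k$ points among those stored by all runs.

**Algorithm 1** One run of StreamPrice

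```
Take β from (4.1) and ζ₁ from Proposition 2
Set ζ = (1 + 2η)ζ₁;  X = ζI;  M = μI
for j = 1 : p do
    Set n_j = 0
    for each point v of the stream do
        repeat N times
            if n_j < k/ε and β_j vᵀ P_{j−1}(X, M) v > τ_j then
                Store v;  X ← X + (β_j/N) vvᵀ;  n_j ← n_j + 1/N
            end if
        end repeat
    end for
    Set M ← M + β_j P_{j−1}(X, M)
end for
```

**Very informative streams.** If $B>k/\varepsilon^3$, a simpler rule suffices. For each $\theta\in\Theta$, build a set $\mathcal S$ in one pass. Add a point whenever it increases $F_\theta(1_{\mathcal S})$ by at least $\varepsilon B/k$, and stop at $k/\varepsilon$ points.

**Dealing with an unknown optimum.** We guess $B$ as in Badanidiyuru et al. (2014). Let $\Delta$ be the largest singleton value seen so far, including the current point. Maintain the runs for all powers of two $B\in[\Delta,k\Delta/\varepsilon]$, starting and discarding runs as $\Delta$ grows.

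## 5. Theoretical analysis

**The guarantee.** The runs produce fractional weights. The next result converts them into a set of distinct points.

**Proposition 3.** *For every $\mathcal C\subseteq\mathcal V$ there are $\theta\in(0,1]$ and $\mathcal A\subseteq\mathcal C$, $|\mathcal A|\le k$, such that $F(\mathcal A)\ge F_\theta(x)+kh(\theta)$ for all designs $x$ supported on $\mathcal C$.*

It therefore suffices to store a good design for each $\theta$ separately.

**Theorem 4.** *For every kernel, noise variance, budget $k$ and arrival order, StreamPrice makes $p$ passes, stores $O_{p,\varepsilon}(k\log2k)$ points, and returns a set $\mathcal A$ with $|\mathcal A|\le k$ and*
$$F(\mathcal A)\ge(\alpha_p-O(p\varepsilon))\,\mathrm{OPT}.$$

The memory bound is independent of the stream length, the dimension and the signal-to-noise ratio.

**Optimality.** The lower bound uses a general way of hiding points from several passes.

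**Proposition 5.** *Let $v_1,\dots,v_k$ be random vectors. Let $\mathcal F_{j,i}$, for $j\in[p]$ and $i\in[k]$, be $\sigma$-fields generated by random vectors and increasing in the lexicographic order of $(j,i)$. For $m\ge1$ and $0<\delta\le1/2$ there is a random stream of length $(2km/\delta)^{O_p(1)}$, consisting of the $v_i$ and of decoys, such that:*

*(a) Given the $v_i$, the $\sigma$-fields and the layout of the stream, the decoys are independent. Each has the law of $v_i$ given $\mathcal F_{j,i}$, for some $(j,i)$ fixed by the layout.*

*(b) A $p$-pass algorithm with $m$ bits of memory that names at most $2k$ positions names the position of some $v_i$ with probability at most $2\delta$.*

**Theorem 6.** *For all $p$ and $\varepsilon>0$ there is $\gamma>0$ such that the following holds for all large $k$. Every randomized $p$-pass algorithm with at most $2^{\gamma k}$ bits of memory has a stream on which*
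$$\mathbb E F(\mathcal A)\le(\alpha_p+\varepsilon)\,\mathrm{OPT}.$$
*The stream lies in dimension $O(k)$, and all its points have the same norm, independent of $k$.*

So the best ratio is $\alpha_p$ throughout the range from nearly linear to subexponential memory. Theorem 6 also holds for squared exponential kernels and for inputs of finite precision (Appendix II).

## 6. Values of the thresholds

**Proposition 7.** *The sequence $\alpha_p$ is nondecreasing, and*
$$\Big(1-\frac{1+\log p}{p}\Big)\alpha_\infty\le\alpha_p\le\alpha_\infty<0.787.$$
*Moreover, $0.61\le\alpha_1<0.623$ and $\alpha_2\ge0.64$.*

| Passes | Previous guarantee | Optimal ratio |
|---|---|---|
| $1$ | $1/2$ | $\alpha_1\in[0.61,0.623)$ |
| $2$ | $5/9$ | $\alpha_2\ge0.64$ |
| $p$ | $1-(p/(p+1))^p$ | $\alpha_p$ |
| $p\to\infty$ | $1-1/e\approx0.632$ | $\alpha_\infty\approx0.786$ |

## 7. Related Work

After Gomes & Krause (2010), Badanidiyuru et al. (2014) obtained $1/2-\varepsilon$ in one pass by thresholding marginal gains. Norouzi-Fard et al. (2018) obtained $1-(p/(p+1))^p-\varepsilon$ in $p$ passes. To our knowledge, these were the best streaming ratios for information gain with arbitrary kernels and arrival orders. For general submodular functions, small memory cannot beat $1/2$ in one pass (Feldman et al., 2023) or $1-1/e$ in a constant number of passes (McGregor & Vu, 2019), even with free computation. Hajiaghayi et al. (2026) nest hidden choices to bound the $p$-pass ratio by $1-1/e-\Omega(1/p)$, under subquadratic memory and polynomially many queries. Theorem 4 shows that information gain escapes these barriers.

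The closest algorithmic work is that of Eghbali et al. (2018). They introduced surrogate objectives with order-reversing gradients for online allocation over the semidefinite cone, including D-optimal design, and we adopt that idea. Their decisions are irrevocable, and their surrogate is a trace function chosen numerically to optimize a bound. Our potentials depend on two matrices, connect successive passes, and are matched by a lower bound. The comparison of $u$ with $R_1u$ is related to sharp inequalities between sums and sums of conditional expectations (Wang, 1991).

Offline, Sharma et al. (2015) give curvature-dependent guarantees for greedy entropy maximization, and Ohsaka (2022) rules out an approximation scheme for monotone log-determinant maximization. Proposition 3 follows the stable polynomial approach of Nikolov & Singh (2016) and uses an inequality of Anari & Oveis Gharan (2017). For the determinant itself, Indyk et al. (2020) give composable core-sets with loss $k^{O(k)}$. Their lower bound, like ours, hides useful directions among vectors in subspaces. Proposition 5 is a round elimination argument in the tradition of Miltersen et al. (1998).

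## 8. Conclusions

We have determined what fraction of the optimal information gain can be collected in $p$ passes with small memory. The result concerns memory and passes. We have not bounded the running time of StreamPrice, its memory constant is exponential in $p$, and we know no closed form for $\alpha_p$. A practical algorithm attaining the thresholds remains to be found.

## Appendix I: Proofs

We write $\langle Y,Z\rangle=\operatorname{tr}(YZ)$.

### Proof of Proposition 1

**Existence and (a).** Inversion reverses the semidefinite order, so $\Gamma_z(u)$ increases with both $u$ and $z$. Also $\Gamma_z(u)\preceq\alpha M^{-1}$. The iterates of $\Gamma_z$ started at $\alpha M^{-1}$ therefore decrease and stay above every subsolution. By dominated convergence, their pointwise limit is a fixed point. It is the greatest subsolution, and the monotonicity claims follow.

For positive definite matrices $Q_\omega$ and a measure $\nu$,
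$$y^\top\Big(\int Q_\omega^{-1}d\nu\Big)^{-1}y=\min\Big\{\int\xi_\omega^\top Q_\omega\xi_\omega\,d\nu:\int\xi_\omega\,d\nu=y\Big\}.$$
The right side is concave in $(Q_\omega)$. Hence $\Gamma_z(u)$ is jointly concave in $(u,X,M^{-1})$. A convex combination of subsolutions is then a subsolution for the combined state, which completes (a).

**(b).** Use the coordinates $(X,M^{-1})$. Suppose the closed ball of radius $r$ about $z$ is feasible, and let $|z'-z|=sr$ with $s$ small. Apply concavity and nonnegativity of $u_z$ along the diameter through $z'$. This gives
$$(1-s)u_z\preceq u_{z'}\preceq(1+s)u_z.$$
Expand $J_z(u_{z'})$ about $u_z$. The linear term vanishes by the fixed point equation. The arguments of both logarithms change by relative amounts at most $s$, so the remainder is $O(s^2)$. Moreover,
$$J_{z'}(u_{z'})-J_z(u_{z'})=\langle P_j(z'),X'-X\rangle+\langle\mathbb Eu_{z'},M'-M\rangle+O(s^2).$$
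The first display also shows that $P_j$ and $\mathbb Eu_z$ are continuous, and (b) follows.

**(c).** Write $b=\beta_{j+1}$ and $u=u_z$, and let $t$ denote the first variable $t_{j+1}$. Define
$$\bar u(t)=\mathbb E[u\mid t],\qquad y(t)=\mathbb E[(X+Ru)^{-1}\mid t],$$
$$x(t)=X+b\int_0^t\bar u,\qquad f(t)=\int_0^\infty e^{-s}y(t+s)\,ds,\qquad z(t)=(x(t),\,M+bf(t)).$$
The definitions give $\Gamma_z(u)(t,\cdot)=\Gamma_{z(t)}(u(t,\cdot))$, with the right side at level $j+1$. Thus $z(t)$ is feasible. We need two facts.

*Sections: $u(t,\cdot)=u_{z(t)}$.* Replace every section $u(t,\cdot)$ by $u_{z(t)}$, which is at least as large. The result is bounded, and it is Borel as a limit of iterates. The replacement can only increase each $z(t)$, so the result is a subsolution for $z$. It therefore equals $u$.

*Tails: $u(a+\cdot,\cdot)=u_{(x(a),M)}$ for all $a\ge0$.* The left side is a fixed point for $(x(a),M)$ at level $j$, because $R^*$ looks only forward in $t$. Replace this tail by $u_{(x(a),M)}$. The fixed point equation still holds for $t\ge a$, and $\Gamma_z$ can only increase for $t<a$. Again the result is a subsolution and equals $u$.

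By the second fact, $f(t)=P_j(x(t),M)$. So $z(t)=(x(t),M)^+$ is nondecreasing in $t$, and $z(0)=z^+$.

A state is interior exactly when it is strictly above a feasible state in both coordinates. The map $z\mapsto z^+$ preserves the order, and preserves it strictly. Hence if $z$ is interior, every $z(t)$ is interior.

Put $w(t)=W_{j+1}(z(t))$. The path $z(t)$ is Lipschitz, with $x'=b\bar u$ and $f'=f-y$ almost everywhere. By the first fact and (b),
$$w'=\langle y,b\bar u\rangle+\langle\bar u,b(f-y)\rangle=b\langle f,\bar u\rangle,$$
which is bounded. Integrating $J_z(u)$ section by section gives
$$W_j(z)=\int_0^\infty e^{-t}\big(w-b\langle f,\bar u\rangle\big)\,dt=\int_0^\infty e^{-t}(w-w')\,dt=w(0).$$

**(d).** The upper bound follows from $Ru_z\succeq0$. For the lower bound, define the scalar functions $a=\|X^{-1/2}u_zX^{-1/2}\|$ and $y=1/(1+Ra)$. Then $(X+Ru_z)^{-1}\succeq yX^{-1}$, so the fixed point equation gives $a\,R^*y\le\alpha$. Therefore
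$$1-\mathbb Ey=\mathbb E[y\,Ra]=\mathbb E[a\,R^*y]\le\alpha.\qquad\square$$

### Proof of Proposition 2

The iteration preserves multiples of $I$, so we may take $d=1$. Let $\widetilde\Gamma_z=\max(\Gamma_z,0)$. For every state $z=(x,m)$, its iterates from $\alpha/m$ decrease to a greatest fixed point $\tilde u_z$. This equals $u_z$ when $z$ is feasible. The section and tail facts hold for $\tilde u_z$ with the same proofs. In particular, its path $z(t)$ is continuous and nondecreasing.

*Claim: if $z$ is infeasible, then $\tilde u_z=0$.* We use downward induction on the level, the case of level $p$ being clear. Decreasing limits of feasible states are feasible, since their fixed points converge.

Suppose $z(t)$ were feasible for all $t>0$. Then $z(0)$ would be feasible too. Every section would be a fixed point of $\Gamma_{z(t)}$, making $z$ feasible. Hence $z(t)$ is infeasible on some interval $[0,a]$ with $a>0$. By induction the sections vanish there, so $x(a)=x$. By the tail fact, $\tilde u_z$ has period $a$ in $t$, and so it vanishes everywhere.

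Now work at level $0$. The function $0$ is a subsolution whenever $m+1/x\le\alpha$. Thus $\zeta_0=\inf\{x:(x,\mu)\text{ is feasible}\}$ is finite. Set $\zeta_1=\max(\zeta_0,1/\theta)$ and let $\zeta>\zeta_1$.

Choose a feasible $(x,\mu)$ with $x<\zeta$, and a feasible $(x',\mu')$ with $\mu'>\mu$. A convex combination of the two, with small weight on the second, is feasible and strictly below $(\zeta,\mu)$. So $(\zeta I,\mu I)$ is interior.

Let $u=u_{(\zeta,\mu)}$. If $\zeta_1=1/\theta$, then (4.1) gives
$$W_0(\zeta,\mu)\ge\mathbb E\log(1/\theta+Ru)-\alpha\mathbb E\log(1+u)\ge\log\zeta_1-h(\theta).$$

Otherwise $\zeta_1=\zeta_0$. Take $z=(x,\mu)$ with $0<x<\zeta_0$. A step of $\widetilde\Gamma_z$ never increases $J_z$. Indeed, it minimizes over nonnegative functions the upper bound obtained by replacing the concave term $\mathbb E\log(x+R\,\cdot)$ by its tangent at the current function. By the claim and monotonicity, the iterates from $u\le\alpha/\mu$ tend to $0$. Hence
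$$\log x=J_z(0)\le J_z(u)\le W_0(\zeta,\mu).$$
Let $x\uparrow\zeta_0$. $\square$

### Proof of Proposition 3

We use Theorem 1.1 of Anari & Oveis Gharan (2017). If $f=\sum_Tf_Ty^T$ and $q=\sum_Tq_Ty^T$ are multilinear real stable polynomials with nonnegative coefficients, then for every vector $a$ with entries in $[0,1]$,
$$\sum_Tf_Tq_T\ \ge\ \prod_va_v^{a_v}(1-a_v)^{1-a_v}\ \inf_{y>0}\frac{f(y)}{y^a}\ \inf_{y>0}\frac{q(y)}{y^a}.\tag{A.1}$$

If $|\mathcal C|\le k$, take $\mathcal A=\mathcal C$ and $\theta=1$. Otherwise, by monotonicity, it suffices to consider designs of total weight $k$. The function $F_\theta(x)+kh(\theta)$ is concave in $x$, and is convex and coercive in $\log\theta\in\mathbb R$. Let $(x,\theta)$ be a saddle point, and discard the points with $x_v=0$. Put
$$\rho_v=\partial F_\theta/\partial x_v,\qquad a_v=x_v\rho_v\in[0,1).$$
Stationarity in $\theta$ gives $\sum_va_v=k(1-\theta)$, so $\theta\le1$. By optimality of $x$, the coordinates with $x_v<1$ have the smallest $\rho_v$. They therefore satisfy $\rho_v\le1-\theta$.

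By the Schur–Horn theorem there is a rank $k$ projection $\Pi$ with diagonal $x$. Draw $\mathcal A$ from the determinantal process with kernel $\Pi$. It has exactly $k$ points, and its marginals are $x$. The polynomials
$$f(y)=\det\Big(I+\sum_vy_vvv^\top\Big),\qquad q(y)=\mathbb E\prod_{v\in\mathcal A}(1+y_v)=\det(I+\Pi\operatorname{diag}(y)\Pi)$$
satisfy the hypotheses of (A.1), and $\sum_Tf_Tq_T=\mathbb Ee^{F(\mathcal A)}$.

By convexity in $\log y$, the first infimum in (A.1) is attained at $y=\theta x$. By Jensen's inequality, $q(y)\ge\prod_v(1+y_v)^{x_v}$. So the second infimum is at least $\prod_v[\rho_v^{\rho_v}(1-\rho_v)^{1-\rho_v}]^{-x_v}$. Together these give
$$\log\mathbb Ee^{F(\mathcal A)}\ge F_\theta(x)-k(1-\theta)\log\theta+\sum_v\big[(1-a_v)\log(1-a_v)-x_v(1-\rho_v)\log(1-\rho_v)\big].$$

The bracket vanishes if $x_v=1$. Otherwise it is at least $-x_v\psi(\rho_v)$, where $\psi(\rho)=\rho+(1-\rho)\log(1-\rho)$ is nonnegative and increasing. The sum is thus at least $-k\psi(1-\theta)$. Since $-(1-\theta)\log\theta-\psi(1-\theta)=h(\theta)$, some outcome has $F(\mathcal A)\ge F_\theta(x)+kh(\theta)$. Finally, $x$ maximizes $F_\theta$. $\square$

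### Proof of Theorem 4

There are $O(\log(k/\varepsilon))$ guesses at any time and $O(\varepsilon^{-p-1})$ runs per guess. Each run stores at most $pNk/\varepsilon$ points. This proves the memory bound.

Let $B$ be the power of two in $[\mathrm{OPT},2\,\mathrm{OPT})$. Its runs are eventually started and never discarded. Points arriving before they start have singleton value below $\varepsilon B/k$. Removing those points from an optimal set leaves a set $\mathcal O$ with $F(\mathcal O)\ge\mathrm{OPT}-\varepsilon B$. We show that for each $\theta\in\Theta$, some design $x$ on the stored points satisfies
$$F_\theta(x)+kh(\theta)\ge\alpha F(\mathcal O)-(3p+3)\varepsilon B.\tag{A.2}$$
Rounding any other $\theta\in(0,1]$ down to $\Theta$ loses at most $\varepsilon B$, and for $\theta<\min\Theta$ we have $kh(\theta)\ge B$. The theorem then follows from Proposition 3.

**The case $B>k/\varepsilon^3$.** The set $\mathcal S$ either fills up and has value at least $B$, or leaves all marginal gains on $\mathcal O$ below $\varepsilon B/k$. In both cases $F_\theta(1_{\mathcal S})\ge F_\theta(1_{\mathcal O})-\varepsilon B$. Passing to the design $\varepsilon1_{\mathcal S}$ loses at most $(k/\varepsilon)\log(1/\varepsilon)\le\varepsilon B$. Also
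$$F_\theta(1_{\mathcal O})\ge F(\mathcal O)+k\log\theta\ge F(\mathcal O)-kh(\theta)-k.$$
This proves (A.2). From now on, assume $B\le k/\varepsilon^3$.

**One step.** By Propositions 1 and 2, every state of a run is interior at its level. Put $\zeta'=(1+\eta)\zeta_1$. By induction over the passes and monotonicity, $(\zeta'I,M)$ is also feasible at all times.

In pass $j$, call $\pi=\beta_jv^\top P_{j-1}(X,M)v$ the *price* of $v$. Since $X\succeq\zeta I$, we have $X\preceq C(X-\zeta'I)$ with $C=2+1/\eta$. By Proposition 1(d) and $\alpha<0.8$, the increment $Y=(\beta_j/N)vv^\top$ satisfies
$$Y\preceq(5\pi/N)X\preceq s(X-\zeta'I),\qquad s=5C\pi/N.$$
Apply concavity of $u_z$ along the line from $\zeta'I$ through $X$. It gives $P_{j-1}(X+Y,M)\succeq P_{j-1}(X,M)/(1+s)$. We have $\pi>\tau_j$ and $C\tau_j\le3/\varepsilon^3$. So the price after the step is at least
$$\frac{\tau_j}{1+5C\tau_j/N}\ge(1-\varepsilon)\tau_j.$$
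The gradient of $W_{j-1}$ in $X$ is decreasing. Hence the step raises $W_{j-1}$ by at least $1/N$ times this new price.

**One pass.** Let $G_j$ be the increase of $W_{j-1}$ during pass $j$. Let $\pi_j(v)$ be the price of $v$ at the end of the pass, before $M$ is updated. Prices only fall during a pass, so
$$G_j\ge(1-\varepsilon)\tau_jn_j+\sum_{v\text{ given }N\text{ steps}}(\pi_j(v)-\tau_j)_+.\tag{A.3}$$
Call the pass *exhausted* if $n_j=k/\varepsilon$. If it is not exhausted, every $v\in\mathcal O$ given fewer than $N$ steps has $\pi_j(v)\le\tau_j$. In that case
$$G_j-\sum_{v\in\mathcal O}\pi_j(v)\ge\tau_j\big((1-\varepsilon)n_j-k\big).\tag{A.4}$$

**One run.** Let $(X_p,M_p)$ be the final state, and write $X_p=\zeta I+\sum_vx_vvv^\top$ with the weights added by the run. Then $0\le x_v\le1$ and $\sum_vx_v=\sum_j\beta_jn_j$.

A run that selects nothing ends in a scalar state $(\zeta I,mI)$, and monotonicity gives $M_p\preceq mI\preceq\alpha I$. By Proposition 1(c) and (4.2), $W_0(\zeta I,\mu I)=d(\log\zeta-g(m))$. Proposition 2 then gives $0\le g(m)\le h(\theta)+2\eta$. Applying the same two identities to the actual run,
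$$F_\theta(x)\ge\log\det(X_p/\zeta)=\sum_jG_j+D,\qquad D=\operatorname{tr}[g(M_p)-g(m)I].$$
Each eigenvalue contributes a nonnegative amount to $D$, because $g$ decreases on $(0,\alpha]$.

The matrix $O=\sum_{v\in\mathcal O}vv^\top$ has rank at most $k$. By (2.1), $\alpha\log(1+y)\le m'y+g(m')$ for all $m'>0$. Pair the $k$ largest eigenvalues of $O$ with the $k$ smallest eigenvalues of $M_p$, in opposite order. Von Neumann's trace inequality yields
$$\alpha F(\mathcal O)\le\langle M_p,O\rangle+D+kg(m).$$
Here $\langle M_p,O\rangle=\mu\operatorname{tr}O+\sum_j\sum_{v\in\mathcal O}\pi_j(v)$, and $\mu\operatorname{tr}O\le\mu(e^B-1)\le\varepsilon B$.

Let $\chi=1$ if no pass is exhausted, and $\chi=0$ otherwise. Using (A.4) in the first case and (A.3) in the second,
$$F_\theta(x)+kh(\theta)\ge\chi\,\alpha F(\mathcal O)-3\varepsilon B+\sum_j\tau_j\big((1-\varepsilon)n_j-k\big).\tag{A.5}$$

**Averaging runs.** Suppose first that some run has $\tau_j=B/k$ and $n_j>k$. Let $y$ be the weights added in that pass. Since $P_{j-1}\preceq X^{-1}$ and $X\succeq I/\theta$, we have $F_\theta(y)\ge G_j$. By concavity and (A.3), the design $(k/n_j)y$ has value at least $(1-\varepsilon)B$. This proves (A.2).

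Otherwise choose $\tau_1,\tau_2,\dots$ successively at random, noting that $n_j$ depends only on $\tau_1,\dots,\tau_j$. If the lowest threshold gives $n_j\le k$, take it. If not, two adjacent thresholds give $n_j>k$ and $n_j\le k$. Mix them so that the conditional mean of $n_j$ is $k$.

In both cases, the $j$th summand in (A.5) has mean at least $-2\varepsilon B$. By Markov's inequality, the pass is exhausted with probability at most $\varepsilon$. The mean of $x$ is a design. Taking expectations in (A.5) and using concavity of $F_\theta$ proves (A.2). $\square$

### Proof of Proposition 5

**Construction.** Start from the list $\mathcal L_{p+1}=(v_1,\dots,v_k)$. For $j=p,\dots,1$, obtain $\mathcal L_j$ from $\mathcal L_{j+1}$ as follows. Let $\ell=|\mathcal L_{j+1}|$ and $N_j=\lceil(p\ell/\delta)^2m\rceil$. Expand each entry descending from $v_i$ into a block of $N_j$ entries. The old entry takes a uniformly random position. The other positions receive fresh draws from the law of $v_i$ given $\mathcal F_{j,i}$. The stream is $\mathcal L_1$. The length bound and (a) are immediate.

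**Protocols.** Give each entry of $\mathcal L_j$ to a player. In each round, the players pass an $m$-bit message along the list, and the last player passes it back to the first. Players have private coins and unlimited private memory. They share public coins and know $\mathcal F_{j-1,k}$, which is trivial for $j=1$. The output depends only on the last message and the public data. It *succeeds* if it names the position of some $v_i$.

A streaming algorithm gives a $p$-round protocol on $\mathcal L_1$. Consider any protocol on $\mathcal L_j$ with $p-j+1$ rounds, and merge the players in each block. Write $\mathcal L_{j+1}=(Z_1,\dots,Z_\ell)$, and let $A_l$ be the position of $Z_l$ in its block. Let $\Omega$ consist of the $v_i$, the $\sigma$-fields and all randomness used to build $\mathcal L_{j+1}$.

Let $\Pi$ be the first-round messages of the merged players. Let $\Pi'$ be those messages when every $Z_l$ is replaced by a fresh decoy. We claim that, for fixed public coins,
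$$d_{\rm TV}\big((\Omega,A,\Pi),(\Omega,A,\Pi')\big)\le\ell\sqrt{m/N_j}\le\delta/p.\tag{A.6}$$

Replace $Z_1,Z_2,\dots$ one at a time. At step $l$, let $v_i$ be the ancestor of $Z_l$. Condition on $\mathcal F_{j,i}$ and on the earlier messages. These messages were computed from decoys alone, so they are independent of $\Omega$ given $\mathcal F_{j,i}$. By the tower property, $Z_l$ then has the same law as the decoys of its block.

The entries $Y_1,\dots,Y_{N_j}$ of the block are therefore i.i.d. and independent of $A_l$. The mutual informations satisfy $\sum_aI(Y_a;\Pi_l)\le m$. By Pinsker's inequality, replacing $Z_l$ in the block changes the law of $(A_l,Z_l,\Pi_l)$ by at most $\sqrt{m/N_j}$.

In both experiments, the conditional law of $\Omega$ given this triple is its law given $\mathcal F_{j,i}$ and $Z_l$. The other positions and the later messages are generated from these variables in the same way. Summing over $l$ proves (A.6).

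**Eliminating a round.** If $j<p$, we build a protocol on $\mathcal L_{j+1}$ with one round fewer. The players know $\mathcal F_{j,k}$, so they can sample $(A,\Pi')$ publicly and treat it as $(A,\Pi)$. Player $l$ privately samples its block and its first-round coins from their true conditional law given $(\mathcal F_{j,k},Z_l,A_l,\Pi_{l-1},\Pi_l)$, acting arbitrarily where this law is undefined.

In the true experiment, given $(\Omega,A,\Pi)$, the blocks and coins are independent across players and have exactly these laws. This is because the likelihood of the messages factorizes over the players. The players now run the remaining rounds and report the blocks that contain the output. By (A.6), the success probability drops by at most $\delta/p$.

If $j=p$, an output computed from $\Pi'$ is independent of $A$. It succeeds with probability at most $2k/N_p\le\delta$. Adding the $p$ errors proves (b). $\square$

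### Proof of Theorem 6

Put $\alpha=\alpha_p+\varepsilon/2$.

**Step 1: a finite profile.** By (3.1), there is a $\theta$ such that every $\beta$ has some $u$ with
$$\Lambda(\beta,u):=\mathbb E\log(1+\theta R_\beta u)+h(\theta)-\alpha\mathbb E\log(1+u)<0.$$
The function $\Lambda$ is continuous and concave in $\beta$. By compactness, finitely many $u$ suffice. By the minimax theorem, one mixture of them has negative average $\Lambda$ for every $\beta$. Encode the mixture by letting $u$ depend on one more independent exponential variable $t_0$, which all the $R_j$ hold fixed.

Cut the range of each variable into $r$ intervals of equal probability, with $r$ a power of two. Replace $u$ by its cell averages, a function of $s\in\mathcal S=[r]^{\{0,\dots,p\}}$. As $r\to\infty$ these averages converge in $L^1$, and $\Lambda$ is $L^1$-Lipschitz uniformly in $\beta$. Define
$$(\widehat R_ju)(s)=\sum_{i\le s_j}\frac{\mathbb E[u\mid s_0,\dots,s_{j-1},\,s_j=i]}{r-i+1}.$$
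The $i$th interval has length at least $1/(r-i+1)$. So $\widehat R_ju\le R_ju+\|u\|_\infty/(r-s_j+1)$, and the last term has mean $O(\log r/r)$.

Fix a large $r$, and let $\beta$ maximize $\mathbb E\log(1+\theta\widehat R_\beta u)$. Put $y=1/(1+\theta\widehat R_\beta u)$. We obtain
$$\mathbb E\log(1/y)+h(\theta)<\alpha\mathbb E\log(1+u),\tag{A.7}$$
and first-order optimality of $\beta$ gives
$$\theta\,\mathbb E[y\widehat R_ju]\le\theta\,\mathbb E[y\widehat R_\beta u]=\mathbb E[1-y]\quad\text{for all }j.\tag{A.8}$$

**Step 2: planted points.** Fix a small $\delta>0$ and an integer $L>r$ with $L^p\le(1+\delta)(L-r+1)^p$. Let $D$ be a growing integer. We use many staggered copies of the profile, so that every moment of the stream looks alike.

For each $c\in[L]^p$ and $s_0\in[r]$, take a separate coordinate block of dimension $r^pD$. Give it an independent Haar-random orthonormal basis $e_{c,s,a}$, indexed by $s_1,\dots,s_p\in[r]$ and $a\in[D]$. Let $H$ be a $\pm1$ Hadamard matrix indexed by $\mathcal S$. For each time $t\in\{r+1,\dots,L+1\}^p$, each $a\in[D]$ and each $b\in\mathcal S$, plant
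$$v_{t,a,b}=|\mathcal S|^{-1/2}\sum_{s\in\mathcal S}H_{bs}\sqrt{u(s)}\;e_{t-s,s,a},$$
where $t-s$ uses the coordinates $1,\dots,p$.

There are $k=(L-r+1)^p|\mathcal S|D$ planted points, in dimension $d=L^p|\mathcal S|D\le(1+\delta)k$. Each has squared norm $\mathbb Eu$. Summing over $b$ cancels the cross terms in $\sum vv^\top$. Hence
$$\mathrm{OPT}\ge k\,\mathbb E\log(1+u).$$

**Step 3: decoys.** Order the planted points lexicographically by $t$. Let $E(c,s_0,\dots,s_l)$ be the span of the basis vectors with these initial indices. Let $\mathcal F_{j,t}$ reveal all these subspaces for $l<j$. For $l=j$, let it reveal those for which $(c_1+s_1,\dots,c_j+s_j)$ strictly precedes $(t_1,\dots,t_j)$ lexicographically. These $\sigma$-fields increase with $(j,t)$, so Proposition 5 applies.

Given $\mathcal F_{j,t}$, the vector $e_{t-s,s,a}$ is uniform on the unit sphere of
$$U_s=\bigoplus_{i\ge s_j}E(t-s,s_0,\dots,s_{j-1},i).$$
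Different $s$ use different blocks and are independent. A uniform unit vector $e$ in dimension $n$ satisfies $\mathbb E\exp(\xi^\top e)\le\exp(|\xi|^2/2n)$. So a decoy $w$ of type $(j,t)$ satisfies
$$\mathbb E\exp(\xi^\top w)\le\exp(\xi^\top C\xi/2),\qquad C=\frac1{|\mathcal S|}\sum_s\frac{u(s)}{\dim U_s}\operatorname{Proj}_{U_s},\qquad\|C\|\le\frac{\|u\|_\infty}D.$$
It also has squared norm $\mathbb Eu$.

Let $P$ be the matrix with $Pe_{c,s,a}=y(s)e_{c,s,a}$. Exchanging the order of summation gives $\langle P,C\rangle=\mathbb E[y\widehat R_ju]$ at every time $t$. Consider any $k$ decoys, with matrices $C_1,\dots,C_k$. The tangent bound for $\log\det$ at $P^{-1}$, together with (A.8) and $k\le d$, gives
$$\log\det\Big(I+\theta\sum_iC_i\Big)\le d\,\mathbb E[y-1-\log y]+k\,\mathbb E[1-y]\le d\,\mathbb E\log(1/y).\tag{A.9}$$

**Step 4: all sets of decoys are poor.** Condition on the bases and the layout. Put $q=\delta D/(6\|u\|_\infty)$, which is at least $1$ for large $D$. Let $Q\succeq I$ be fixed, and let $\lambda_l$ be the eigenvalues of $\theta Q^{-1/2}CQ^{-1/2}$. Then $q\lambda_l\le\delta/6$.

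Apply (2.1), and linearize the quadratic form with an auxiliary Gaussian vector, as in Hsu et al. (2012). This gives
$$\mathbb E(1+w^\top Q^{-1}w)^q\le e^{qh(\theta)}\,\mathbb Ee^{q\theta w^\top Q^{-1}w}\le e^{qh(\theta)}\prod_l(1-2q\lambda_l)^{-1/2}.$$
For $q\lambda\le\delta/6$ we have
$$-\tfrac12\log(1-2q\lambda)\le\frac{q\lambda}{1-2q\lambda}\le\frac{q(1+\delta)\lambda}{1+(1+\delta)\lambda}\le q\log(1+(1+\delta)\lambda).$$
Therefore $\mathbb E\det(Q+ww^\top)^q\le e^{qh(\theta)}\det(Q+(1+\delta)\theta C)^q$.

Apply this to $k$ independent decoys, one at a time, and use (A.9). Every fixed set $\mathcal A$ of $k$ decoys satisfies
$$q^{-1}\log\mathbb Ee^{qF(\mathcal A)}\le kh(\theta)+(1+\delta)^2k\,\mathbb E\log(1/y).$$
By Markov's inequality and a union bound, the probability that some set of $k$ decoys exceeds this bound by $\delta k$ is at most $|\mathcal V|^ke^{-q\delta k}$. We have $q=\Omega(k)$, and $\log|\mathcal V|=O(\gamma k+\log k)$ when $m=2^{\gamma k}$. For small $\gamma$, the probability is thus $o(1)$.

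If $\delta$ is small enough, (A.7) now shows that with probability $1-o(1)$, all sets of at most $k$ decoys have value at most $\alpha\,\mathrm{OPT}$. By Proposition 5, the expected approximation ratio is at most $\alpha+2\delta+o(1)\le\alpha_p+\varepsilon$. Some fixed stream does no better than this average.

For a general budget, take the largest admissible $D$. The budget then exceeds the number of planted points by $O(1)$. This adds $O(1)$ to the value of a set of decoys, which the strict inequality (A.7) absorbs. $\square$

### Proof of Proposition 7

**Monotonicity and upper bounds.** For $p+1$ passes, take $\beta_{p+1}=0$. Averaging $u$ over $t_{p+1}$ then preserves the numerator of (3.1) and can only increase its denominator. Hence $\alpha_{p+1}\ge\alpha_p$.

Constant $u$ and Jensen's inequality give $\alpha_p\le\alpha_\infty$. The choice $\lambda=6$, $\theta=1/3$ gives $\alpha_\infty<0.787$.

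For $p=1$, take $\theta=1/2$ and truncations of $u(t)=3e^{3t/2}$. The numerator tends to $1+\log2$. The denominator tends to
$$\tfrac32+\log3+\mathbb E\log(1+\tfrac13e^{-3t/2})\ge\tfrac32+\log3+\tfrac2{15}-\tfrac1{72}.$$
The ratio is below $0.623$.

**An identity.** Let $b\ge0$, and let $x$ be bounded away from zero and depend only on $t_1,\dots,t_{j-1}$. Integration by parts in $t_j$ gives
$$\mathbb E\log\frac{x+bR_ju}{x}=b\,\mathbb E\frac u{x+bR_ju}.\tag{A.10}$$
We take $\beta$ uniform from now on.

**Many passes.** Put
$$y_j=1+\frac\theta j\sum_{l\le j}R_lu,\qquad y_j'=1+\frac\theta j\sum_{l<j}R_lu.$$
Let $L_j=\mathbb E\log y_j$, $d_j=\mathbb E[1-1/y_j]\le L_j$, and $V=\mathbb E\log(1+\theta u)$. For $j\ge2$, (A.10) and concavity of the logarithm give
$$L_j-\mathbb E\log y_j'=\frac1j\,\mathbb E\frac{\theta u}{y_j}\ge\frac{V-L_j+d_j}j,\qquad L_{j-1}\le\mathbb E\log y'_j+\frac{d_j}{j-1}.$$
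Together these imply $jL_j\ge(j-1)L_{j-1}+(1-1/j)V$. Summing gives $L_p\ge(1-(1+\log p)/p)V$. The claimed bound follows because $V+h(\theta)\ge\alpha_\infty\mathbb E\log(1+u)$.

**One and two passes.** For $c>0$ put
$$\kappa=\frac1{1+cp},\qquad a=1-(1-\kappa)^p,\qquad b=1-a.$$
Take $c=39/61$ for $p=1$ and $c=3/4$ for $p=2$. Then $a=0.61$ and $a=0.64$, respectively.

Given $\theta$, set $\omega=\theta^{5/4}$ and $s=c/\omega$. Let $x_j=s+p^{-1}\sum_{l\le j}R_lu$, and now write $L_j=\mathbb E\log(x_j/s)$ and $V=\mathbb E\log(1+u)$. Apply (2.1) with slope $c/x_j$, and then (A.10):
$$V\le cp(L_j-L_{j-1})+L_j+h(\omega)-\omega\,\mathbb E[1-s/x_j].$$
Unrolling this recursion gives $L_p\ge a(V-h(\omega))+\kappa\omega\,\mathbb E[1-y]$, where $y=s/x_p$. To prove $\alpha_p\ge a$, it thus suffices that
$$\log\big(y+\theta s(1-y)\big)+\kappa\omega(1-y)+h(\theta)-ah(\omega)\ge0\quad\text{for }y\in[0,1].$$
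The left side is concave in $y$, so we check the endpoints.

At $y=1$, the function $h(e^{-t})/t^2$ is decreasing, so $h(\omega)\le\frac{25}{16}h(\theta)$. Since $a\le\frac{16}{25}$, the inequality holds.

At $y=0$, use $a\ge\kappa$ and $\omega\le\theta$. The left side is at least
$$\log c-b-\tfrac{5b}4\log\theta+(b+\kappa)\theta\ \ge\ \log c+\frac b4+\frac{5b}4\log\frac{4(b+\kappa)}{5b}.$$
This exceeds $0.0004$ for $p=1$ and $0.038$ for $p=2$. $\square$

## Appendix II: Implementation Details

**Kernel access.** The matrices $X$ and $M$ preserve the span of the stored points and are multiples of the identity on its complement. The iteration defining $u_z$ keeps this form. Prices are therefore determined by kernel values among the stored points and the current point. The state of a run is determined by its stored points and their integer step counts. For $p=1$, the matrix $P_0(X,\mu I)$ is a scalar function applied to $X$, so a price requires one eigendecomposition and evaluations of that function.

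**Finite precision.** Theorem 6 lets the algorithm see exact coordinates. Rounding each coordinate to $O(\log k)$ bits changes the value of every set of at most $k$ points by $o(1)$. The theorem therefore also holds for inputs in which each point has $O(k\log k)$ bits.

**Squared exponential kernels.** All points in Theorem 6 have the same squared norm $\lambda$. Take $\sigma=1$ and
$$\mathcal K(v,v')=k^2\exp\big(-|v-v'|^2/(2k^2)\big)=k^2-\lambda+v^\top v'+O(k^{-2}).$$
On at most $k$ points, this kernel matrix differs from the Gram matrix by a rank one positive semidefinite matrix of norm at most $k^3$, plus an error of norm $O(1/k)$. Values change by $O(\log k)$, while $\mathrm{OPT}=\Theta(k)$. The lower bound carries over.
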